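# A Short Proof of the Dynamic Regret Bound for Strongly Pseudoconvex-Sum Cost Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the dynamic regret bound of Lu, Jing, and Wang for online distributed strongly pseudoconvex optimization, with the original algorithm, graph conditions, and constants. One projection inequality is used twice: first to bound the accumulated diameter of the agents' states, and then to bound each agent's linearized regret. Neither step needs any convexity of the costs. The argument also gives a regret of order $\sqrt{T}(1+\Theta_T)$, where $\Theta_T$ is the deviation of the minimizer sequence. As in the original proof, strong pseudoconvexity is used through a pseudomonotonicity inequality for the gradient. An example shows that the bound is false if only the function-value definition is assumed.**

***Index Terms*—Consensus, dynamic regret, online distributed optimization, strong pseudomonotonicity.**

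## I. Introduction

In distributed optimization, a network of agents minimizes a sum of private cost functions by exchanging information locally [1], [2]. In the online version, the costs vary and are revealed only after each decision. Performance is then measured by the dynamic regret, which compares the decisions with a moving minimizer. For convex costs, this regret is bounded in terms of the path length of the comparators in [3] for one agent, and in [4] for a network.

Lu, Jing, and Wang [5] treat time-varying directed graphs and local costs whose sum is strongly pseudoconvex. Their main theorem bounds each agent's regret by $O(T^{3/4}\sqrt{(1+\Theta_T)\ln T})$. Several related nonconvex problems have been studied since. In [6], a regret based on the first-order optimality condition is shown to be sublinear. In [7], a normalized gradient method for pseudoconvex losses is analyzed on a fixed undirected graph. In [8], dynamic regret is bounded for a single learner with quasar-convex losses. These results concern other algorithms or other regrets, and the proof in [5] is the only proof of that theorem known to us.

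That proof passes through the average of the states. It derives pointwise estimates of the consensus error and of its square from an ergodicity theorem. It then controls a cross term by a further lemma, bounds the tracking error of the average, and transfers the result back to each agent.

Here we work directly at the state of the agent whose regret is wanted. The network enters only through the sum over time of the diameter of the states, and this sum satisfies a single linear inequality. The average state, the squared consensus error, the cross-term lemma, and the ergodicity theorem are all unnecessary. So is the pointwise network-error estimate that also appears in the convex analysis of [4]. As a by-product, we remove the loss in the rate that is left open in [5, Remark 2].

The individual tools are not new. The projection inequality and its telescoping against a moving comparator come from [3], and their combination with doubly stochastic averaging appears in [2] and [4]. Contraction of the diameter by products of stochastic matrices is classical [1], [9]. Bounding a first-order regret without convexity is the viewpoint of [6]. Our contribution is the shorter route to the exact bound of [5], together with a clarification of its hypothesis (Remark 1).

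Sections II and III give the definitions, the problem, and the algorithm. Section IV states and proves the theorem, using two lemmas proved in the Appendix. Section V contains the example, and Section VI concludes.

*Notation:* $\mathbb{N}$ is the set of positive integers and $\mathbf{1}$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_1$ for the $1$-norm. For a symmetric positive definite $\mathbf{P}$, let $\langle\mathbf{x},\mathbf{y}\rangle_{\mathbf{P}}=\langle\mathbf{P}\mathbf{x},\mathbf{y}\rangle$ and $\|\mathbf{x}\|_{\mathbf{P}}^2=\langle\mathbf{x},\mathbf{x}\rangle_{\mathbf{P}}$.

## II. Preliminaries

### A. Pseudoconvex Analysis

Let $\mathbf{X}\subset\mathbb{R}^m$ be convex, $f$ differentiable, and $\mu>0$. The following notions are those used in [5]; see also [10].

*Definition 1:* The function $f$ is $\mu$-strongly pseudoconvex on $\mathbf{X}$ if $f(\mathbf{y})-f(\mathbf{x})\ge\frac{\mu}{2}\|\mathbf{y}-\mathbf{x}\|^2$ whenever $\mathbf{x},\mathbf{y}\in\mathbf{X}$ and $\langle\nabla f(\mathbf{x}),\mathbf{y}-\mathbf{x}\rangle\ge0$.

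*Definition 2:* The gradient $\nabla f$ is $\mu$-strongly pseudomonotone on $\mathbf{X}$ if $\langle\nabla f(\mathbf{y}),\mathbf{y}-\mathbf{x}\rangle\ge\mu\|\mathbf{y}-\mathbf{x}\|^2$ for all such pairs $\mathbf{x},\mathbf{y}$.

If $\mathbf{x}$ minimizes $f$ on $\mathbf{X}$, the premise $\langle\nabla f(\mathbf{x}),\mathbf{y}-\mathbf{x}\rangle\ge0$ holds for every $\mathbf{y}\in\mathbf{X}$.

### B. Basic Graph Theory

The agents form the set $\mathcal{V}=\{1,\dots,n\}$, $n\ge2$. At time $t$ they communicate over a directed graph whose edge set $\mathcal{E}(t)$ contains all self-loops. For a fixed $\ell>0$, the weight matrix $\mathbf{A}(t)=(a_{ij}(t))$ satisfies $a_{ij}(t)\ge\ell$ if $(j,i)\in\mathcal{E}(t)$, and $a_{ij}(t)=0$ otherwise.

*Assumption 1:* Every $\mathbf{A}(t)$ is doubly stochastic.

*Assumption 2:* There is $B\in\mathbb{N}$ such that the union of the graphs over each block of times $\{kB,\dots,(k+1)B-1\}$, $k\ge0$, is strongly connected.

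The network constants of [5] are

$$\gamma=\ell^{(n-1)B},\qquad H=\frac{2(1+\gamma^{-1})}{1+\gamma}=\frac{2}{\gamma},\qquad \lambda=(1-\gamma)^{\frac{1}{(n-1)B}}.$$

Some row of some $\mathbf{A}(t)$ has two positive entries, so $\ell\le1/2$. Hence $\gamma\le2^{1-n}$ and $\lambda^B\ge1-\gamma\ge1/2$, which give

$$H\ge2^n,\qquad \frac{1}{1-\lambda}\ge\sum_{k=0}^{B-1}\lambda^k\ge\frac{B}{2}. \tag{1}$$

## III. Problem Formulation

### A. Online Distributed Optimization

At each time $t\ge0$, agent $i$ chooses $\mathbf{x}_i(t)\in\mathbf{X}$ and then learns a twice differentiable cost $f_i^t$. Let $\mathbf{x}^*(t)$ minimize $f^t=\sum_{j=1}^nf_j^t$ on $\mathbf{X}$. The dynamic regret and the deviation of the minimizers are

$$\mathcal{R}_i^d(T)=\sum_{t=0}^T\big(f^t(\mathbf{x}_i(t))-f^t(\mathbf{x}^*(t))\big),\qquad \Theta_T=\sum_{t=0}^T\|\mathbf{x}^*(t+1)-\mathbf{x}^*(t)\|.$$

*Assumption 3:* $\mathbf{X}$ is nonempty, closed, and convex, with diameter at most $\kappa$.

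*Assumption 4:* For every $t$ and every $\mathbf{x}\in\mathbf{X}$,

$$\langle\nabla f^t(\mathbf{x}),\mathbf{x}-\mathbf{x}^*(t)\rangle\ge\frac{\mu}{2}\|\mathbf{x}-\mathbf{x}^*(t)\|^2. \tag{2}$$

*Remark 1:* In [5], each $f^t$ is assumed $\mu$-strongly pseudoconvex, and this is taken to entail that $\nabla f^t$ is $\mu$-strongly pseudomonotone. The proof there uses the latter property only through its consequence (2), so we assume just (2). The distinction matters, because Definition 1 does not imply Definition 2. The equivalence proved in [11] concerns different notions. Section V shows that the theorem is false under Definition 1 alone, so the gradient property must be read as part of its hypothesis.

Let $\hbar=\sup_{\mathbf{x}\in\mathbf{X}}\|\mathbf{x}\|$. Let $\delta$ and $\sigma$ be the suprema of $\|\nabla f_j^t(\mathbf{x})\|$ and $\|\nabla^2f_j^t(\mathbf{x})\|$ over $0\le t\le T$, $j\in\mathcal{V}$, and $\mathbf{x}\in\mathbf{X}$, taken to be finite as in [5]. On $\mathbf{X}$, each $f_j^t$ is then $\delta$-Lipschitz and each $\nabla f_j^t$ is $\sigma$-Lipschitz.

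### B. The Auxiliary Optimization-Based Algorithm

Fix a symmetric positive definite $\mathbf{P}$ with smallest eigenvalue $\theta$ and largest eigenvalue $L$. Write $\mathbf{g}_j(t)=\nabla f_j^t(\mathbf{x}_j(t))$. Starting from $\mathbf{x}_j(0)\in\mathbf{X}$, the algorithm of [5] is

$$\begin{cases}\mathbf{y}_j(t)=\sum_{k=1}^na_{jk}(t)\mathbf{x}_k(t),\\[2pt] \mathbf{x}_j(t+1)=\arg\min_{\mathbf{x}\in\mathbf{X}}\big\{\|\mathbf{x}\|_{\mathbf{P}}^2+\langle\eta(t)\mathbf{g}_j(t)-2\mathbf{P}\mathbf{y}_j(t),\mathbf{x}\rangle\big\}.\end{cases} \tag{3}$$

Completing the square shows that $\mathbf{x}_j(t+1)$ is the projection of $\mathbf{y}_j(t)-\frac{\eta(t)}{2}\mathbf{P}^{-1}\mathbf{g}_j(t)$ onto $\mathbf{X}$ in the norm $\|\cdot\|_{\mathbf{P}}$. Projection onto a closed convex set in an inner-product norm does not increase the distance to any point of the set. Therefore, for all $\mathbf{z}\in\mathbf{X}$ and $0\le t\le T$,

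$$\|\mathbf{x}_j(t+1)-\mathbf{z}\|_{\mathbf{P}}^2\le\|\mathbf{y}_j(t)-\mathbf{z}\|_{\mathbf{P}}^2-\eta(t)\langle\mathbf{g}_j(t),\mathbf{y}_j(t)-\mathbf{z}\rangle+\frac{\delta^2\eta(t)^2}{4\theta}. \tag{4}$$

## IV. Main Result

The following is [5, Theorem 1], with its constants unchanged.

*Theorem 1:* Let Assumptions 1–4 hold, and run (3) with $\eta(t)=\alpha/\sqrt{t+1}$, $\alpha>0$. Then, for all $i\in\mathcal{V}$ and $T\in\mathbb{N}$,

$$\mathcal{R}_i^d(T)\le n\delta\sqrt{\mathcal{Q}+\frac{16\hbar L\Theta_T}{\alpha\mu\ln2}}\;(T+1)^{3/4}\sqrt{\ln(T+1)}, \tag{5}$$

where $d=nL\kappa^2$, $\mathcal{C}=H\sqrt m\sum_{j=1}^n\|\mathbf{x}_j(0)\|_1$, and

$$\begin{aligned}
\mathcal{Q}&=\frac{\big(\frac{4\rho_1}{\alpha\mu}+2\mathcal{K}_1\big)+3\alpha^2\big(\frac{4\rho_2}{\alpha\mu}+2\mathcal{K}_2\big)}{\lambda(1-\lambda)\ln2}+\frac{6\alpha n\delta^2}{\mu\theta}+\frac{4d}{\alpha\mu\ln2},\\
\mathcal{K}_1&=\mathcal{C}^2+\frac{\mathcal{C}\delta Hn\sqrt m\,\alpha}{\theta(1-\lambda)},\qquad \rho_1=n\big(5L\mathcal{K}_1+(\kappa\sigma+\delta)\alpha\mathcal{C}\big),\\
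\mathcal{K}_2&=\frac{m(n\delta H)^2}{4\theta^2(1-\lambda)},\qquad \rho_2=\frac{n\big(5L\theta\mathcal{K}_2+\delta Hn\sqrt m(\kappa\sigma+\delta)\big)}{\theta}.
\end{aligned}$$

The proof involves two quantities, the diameter of the states and the linearized regret of agent $i$:

$$D(t)=\max_{j,k\in\mathcal{V}}\|\mathbf{x}_j(t)-\mathbf{x}_k(t)\|,\qquad G_i=\sum_{t=0}^T\langle\nabla f^t(\mathbf{x}_i(t)),\mathbf{x}_i(t)-\mathbf{x}^*(t)\rangle.$$

The learning rate is that of Theorem 1 from now on, so $\sum_{t=0}^T\eta(t)\le2\alpha\sqrt{T+1}$. The choice $\mathbf{z}=\mathbf{y}_j(t)$ in (4) controls the diameter.

*Lemma 1:* Under Assumptions 1–3,

$$\sum_{t=0}^TD(t)\le BH\Big(D(0)+\frac{\alpha\delta}{\theta}\Big)\sqrt{T+1}.$$

*Proof:* Given in Appendix A. ■

The choice $\mathbf{z}=\mathbf{x}^*(t)$ controls the linearized regret.

*Lemma 2:* Under Assumptions 1–3, for every $i\in\mathcal{V}$,

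$$G_i\le\Big(M+\frac{4n\hbar L\Theta_T}{\alpha}\Big)\sqrt{T+1},$$

where

$$M=\frac{d}{\alpha}+\frac{\alpha n\delta^2}{2\theta}+nBH(\kappa\sigma+\delta)\Big(D(0)+\frac{\alpha\delta}{\theta}\Big).$$

*Proof:* Given in Appendix B. ■

*Proof of Theorem 1:* Lipschitz continuity, the Cauchy–Schwarz inequality, and (2) give

$$\mathcal{R}_i^d(T)\le n\delta\sum_{t=0}^T\|\mathbf{x}_i(t)-\mathbf{x}^*(t)\|\le n\delta\sqrt{\frac{2(T+1)G_i}{\mu}}. \tag{6}$$

With Lemma 2, this already gives the rate in (5), without the logarithm. It remains to recover the stated constants.

First, the factor $n$ in front of $\Theta_T$ can be exchanged for a logarithm:

$$G_i\le\Big(M+\frac{4\hbar L\Theta_T}{\alpha}\Big)\sqrt{T+1}\,\log_2(T+1). \tag{7}$$

If $T+1\ge2^n$, this follows from Lemma 2. Otherwise $T+1<H$ by (1), and so

$$M\ge\frac{n\theta\kappa^2}{\alpha}+\frac{nH\alpha\delta^2}{\theta}\ge2n\kappa\delta\sqrt H\ge n\kappa\delta\sqrt{T+1}.$$

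In that case (7) follows from the trivial bound $G_i\le n\kappa\delta(T+1)$, since $\log_2(T+1)\ge1$.

Second, since $\mathcal{C}\ge HD(0)$, we have $\rho_1/\alpha+\alpha\rho_2\ge nH(\kappa\sigma+\delta)(D(0)+\alpha\delta/\theta)$. Dropping nonnegative terms from $\mathcal{Q}$ and using (1), we obtain

$$\mu\mathcal{Q}\ln2\ge\frac{4d}{\alpha}+\frac{4\alpha n\delta^2}{\theta}+2B\Big(\frac{\rho_1}{\alpha}+\alpha\rho_2\Big)\ge2M. \tag{8}$$

Inserting (7) and (8) into (6) proves (5), even with $8$ in place of $16$. ■

The Cauchy–Schwarz step in (6) is the loss discussed in [5, Remark 2]. It can be bypassed under the same assumptions.

*Corollary 1:* In the setting of Theorem 1,

$$\mathcal{R}_i^d(T)\le\Big(1+\frac{n\sigma}{\mu}\Big)\Big(M+\frac{4n\hbar L\Theta_T}{\alpha}\Big)\sqrt{T+1}.$$

*Proof:* Put $\mathbf{h}=\mathbf{x}_i(t)-\mathbf{x}^*(t)$. Since $\nabla f^t$ is $n\sigma$-Lipschitz, Taylor's inequality and (2) give

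$$f^t(\mathbf{x}_i(t))-f^t(\mathbf{x}^*(t))\le\langle\nabla f^t(\mathbf{x}_i(t)),\mathbf{h}\rangle+\frac{n\sigma}{2}\|\mathbf{h}\|^2\le\Big(1+\frac{n\sigma}{\mu}\Big)\langle\nabla f^t(\mathbf{x}_i(t)),\mathbf{h}\rangle.$$

Sum over $t$ and apply Lemma 2. ■

*Remark 2:* Suppose $\delta$ and $\sigma$ stay bounded as $T$ grows. Corollary 1 gives sublinear regret whenever $\Theta_T=o(\sqrt T)$, whereas (5) requires $\Theta_T=o(\sqrt T/\ln T)$. Its proof is the familiar passage from a restricted secant inequality [12], such as (2), to quasar-convexity. See [8] for a related implication and its use with a single learner.

## V. An Example

We show that Definition 1 cannot replace Assumption 4. Take $n=2$, $m=1$, $\mathbf{X}=[-1,1]$, $\mathbf{P}=1$, $\alpha=1$, all weights $a_{jk}(t)=1/2$, and $x_1(0)=x_2(0)=0$. Assumptions 1–3 hold with $B=1$, $\ell=1/3$, and $\kappa=2$. Define

$$\varepsilon_t=2^{-t-1},\qquad u_0=0,\qquad u_{t+1}=u_t-\tfrac12\eta(t)\varepsilon_t,$$

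so that $u_t\in[-1/2,0]$ for all $t$. Let

$$f_1^t(x)=f_2^t(x)=\int_0^x\sqrt{\varepsilon_t^2+(v-u_t)^2}\,\mathrm{d}v.$$

These functions are smooth, with $\delta\le2$ and $\sigma\le1$ for every $T$.

The derivative of $f^t$ is positive, so the premise of Definition 1 means $y\ge x$. For such points,

$$f^t(y)-f^t(x)\ge2\int_x^y|v-u_t|\,\mathrm{d}v\ge\frac12(y-x)^2. \tag{9}$$

Thus every $f^t$ satisfies Definition 1 with $\mu=1$. Moreover, $x^*(t)=-1$ and $\Theta_T=0$, so the right-hand side of (5) is $O(T^{3/4}\sqrt{\ln T})$.

However, each local cost has derivative $\varepsilon_t$ at $u_t$. By induction, (3) gives $x_1(t)=x_2(t)=u_t\ge-1/2$. Then (9) yields $\mathcal{R}_i^d(T)\ge(T+1)/8$, which violates (5) for large $T$.

## VI. Conclusion

The regret bound of [5], with its stated constants, follows from one projection inequality, a summed contraction of the diameter, and a telescoping sum. The same argument gives regret $O(\sqrt T(1+\Theta_T))$. The only generalized convexity needed is the gradient inequality (2), on which the original proof also rests and which Definition 1 alone cannot replace.

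## Appendix

### A. Proof of Lemma 1

Since $\mathbf{X}$ is convex, $\mathbf{y}_j(t)\in\mathbf{X}$. Taking $\mathbf{z}=\mathbf{y}_j(t)$ in (4) gives

$$\|\mathbf{x}_j(t+1)-\mathbf{y}_j(t)\|\le\frac{\delta\eta(t)}{2\theta}. \tag{10}$$

Thus (3) is a perturbation of pure averaging by the matrices $\mathbf{A}(t)$. An averaging step increases neither the diameter nor the largest norm of a family of $n$ vectors.

Put $N=nB$. We claim that any $N$ consecutive averaging steps multiply the diameter by at most $1-n\gamma$. These steps contain $n-1$ consecutive complete blocks. Let $\mathbf{W}$ be the product of the matrices of those blocks, and fix a column $k$.

As the factors of $\mathbf{W}$ are applied, the set of rows with a positive entry in column $k$ starts as $\{k\}$. It never shrinks, because of the self-loops. Until it equals $\mathcal{V}$, it grows in every block, because Assumption 2 supplies an edge leaving it. Hence every entry of $\mathbf{W}$ is positive, and so is at least $\ell^{(n-1)B}=\gamma$.

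Consequently, $\mathbf{W}-\gamma\mathbf{1}\mathbf{1}^{\top}$ is nonnegative with row sums $1-n\gamma$. The part $\gamma\mathbf{1}\mathbf{1}^{\top}$ contributes the same vector to every agent, and the claim follows.

Now let $s=\max\{t-N,0\}$, and compare the states at time $t$ with the result of pure averaging from time $s$. By (10), they differ by at most $\frac{\delta}{2\theta}\sum_{\tau=s}^{t-1}\eta(\tau)$ at each agent. Therefore

$$D(t)\le\frac{\delta}{\theta}\sum_{\tau=s}^{t-1}\eta(\tau)+\begin{cases}D(0),&t<N,\\(1-n\gamma)D(t-N),&t\ge N.\end{cases}$$

Sum over $0\le t\le T$, noting that each $\eta(\tau)$ occurs at most $N$ times. With $S=\sum_{t=0}^TD(t)$, we get

$$S\le\frac{2N\alpha\delta}{\theta}\sqrt{T+1}+ND(0)+(1-n\gamma)S.$$

Solving for $S$ and using $N/(n\gamma)=BH/2$ proves the lemma. ■

### B. Proof of Lemma 2

Let $V(t)=\sum_{j=1}^n\|\mathbf{x}_j(t)-\mathbf{x}^*(t)\|_{\mathbf{P}}^2$, so that $0\le V(t)\le d$. Fix $t$, write $\mathbf{z}=\mathbf{x}^*(t)$ and $\mathbf{z}'=\mathbf{x}^*(t+1)$, and omit the argument $t$ from $\mathbf{x}_j$, $\mathbf{y}_j$, and $\mathbf{g}_j$.

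Convexity of the squared norm and Assumption 1 give $\sum_j\|\mathbf{y}_j-\mathbf{z}\|_{\mathbf{P}}^2\le V(t)$. Also, for every $\mathbf{x}\in\mathbf{X}$,

$$\|\mathbf{x}-\mathbf{z}'\|_{\mathbf{P}}^2-\|\mathbf{x}-\mathbf{z}\|_{\mathbf{P}}^2=\langle\mathbf{z}+\mathbf{z}'-2\mathbf{x},\mathbf{z}'-\mathbf{z}\rangle_{\mathbf{P}}\le4\hbar L\|\mathbf{z}'-\mathbf{z}\|.$$

Summing (4) over $j$ therefore yields

$$\sum_{j=1}^n\langle\mathbf{g}_j,\mathbf{y}_j-\mathbf{z}\rangle\le\frac{V(t)-V(t+1)+4n\hbar L\|\mathbf{z}'-\mathbf{z}\|}{\eta(t)}+\frac{n\delta^2\eta(t)}{4\theta}. \tag{11}$$

Both $\mathbf{x}_j$ and $\mathbf{y}_j$ lie within distance $D(t)$ of $\mathbf{x}_i$. Hence

$$\begin{aligned}\langle\nabla f_j^t(\mathbf{x}_i),\mathbf{x}_i-\mathbf{z}\rangle-\langle\mathbf{g}_j,\mathbf{y}_j-\mathbf{z}\rangle&=\langle\nabla f_j^t(\mathbf{x}_i)-\mathbf{g}_j,\mathbf{x}_i-\mathbf{z}\rangle+\langle\mathbf{g}_j,\mathbf{x}_i-\mathbf{y}_j\rangle\\&\le(\kappa\sigma+\delta)D(t).\end{aligned} \tag{12}$$

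Since $\eta$ is decreasing, summation by parts gives

$$\sum_{t=0}^T\frac{V(t)-V(t+1)}{\eta(t)}\le\frac{V(0)}{\eta(0)}+\sum_{t=1}^TV(t)\Big(\frac{1}{\eta(t)}-\frac{1}{\eta(t-1)}\Big)\le\frac{d}{\eta(T)}.$$

Adding (12) for all $j$ to (11) and summing over $t$, we conclude that

$$G_i\le\frac{d+4n\hbar L\Theta_T}{\eta(T)}+\frac{n\delta^2}{4\theta}\sum_{t=0}^T\eta(t)+n(\kappa\sigma+\delta)\sum_{t=0}^TD(t).$$

The result follows from $\eta(T)=\alpha/\sqrt{T+1}$, the bound $\sum_{t=0}^T\eta(t)\le2\alpha\sqrt{T+1}$, and Lemma 1. ■
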